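# Coding the Activated Contribution: Near-Optimal Constrained Shapley Estimation for Utilities with Small Hidden Groups

Claude

*Autonomous unpublished manuscript*

***Abstract*—The constrained Shapley value (CSV) scores each of $n$ in-context examples by its mean marginal contribution to prompts of at most $k$ examples. The activated contribution lets one utility evaluation serve every example. We determine how much such sharing can save when marginal contributions are bounded and the utility is a sum of arbitrary functions of disjoint groups of $O(n/k)$ examples. Our algorithm does not know the groups and sees only exact values of the total utility. It estimates each CSV to within $\epsilon$, with constant probability, from $(n+n/(k\epsilon^2))(k/\epsilon)^{o(1)}$ evaluations in all. For large $k\le n^{1-\Omega(1)}$ and small $\epsilon\ge n^{-O(1)}$, this is optimal up to the last factor. In the same range, non-adaptive sampling of independent uniform prompts or permutations needs $\Omega(n/\epsilon^2)$ evaluations, however the answers are processed. The saving comes from a locally decodable code over the reals, which makes the interference between groups cancel exactly.**

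***Index Terms*—Shapley value, In-context example selection, Query complexity, Locally decodable codes**

## I. Introduction

Liang et al. [1] select demonstrations for a large language model by their constrained Shapley values. Each evaluation of the utility requires a pass over a validation set, so the number of evaluations is a main cost of their method.

**Sample sharing.** Their first algorithm, MCSV, averages marginal contributions along random permutations. With marginal contributions in $[-1,1]$, accuracy $\epsilon$ takes $O(\epsilon^{-2})$ evaluations per example. Their second algorithm, ACSV, uses every evaluation for all examples, with a positive weight for those in the prompt and a negative weight for the others. A prompt holds up to $k$ examples, so one may hope to save a factor of $k$.

**Limitations of random prompts.** The examples that share a prompt also add noise to each other's estimates. This noise can have variance of order $k$, which cancels the saving. We show that this happens even if the examples fall into topics that do not interact and a random prompt holds only about one example per topic. For such utilities it seems that each topic must be paid for separately. Our main result is that they can be paid for together, even when the topics are unknown.

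**Example 1:** *Let $k=\sqrt n$ and $\epsilon=k^{-1/2}$, and let the utility be a sum over $\sqrt n$ topics of $\sqrt n$ examples each. MCSV and ACSV need $\Omega(n^{3/2})$ evaluations in the worst case, even with knowledge of the topics and arbitrary post-processing. Our algorithm needs $n^{1+o(1)}$ without that knowledge.*

**Challenges.** Suppose that $\alpha$ examples share their prompts and each is to be averaged over $T$ contexts. Recovering the $\alpha T$ marginal contributions takes $\alpha T$ linear equations, and we want the $\alpha$ averages from about $\alpha+T$. Moreover, one undetected interaction can corrupt all the averages.

**Contributions.** The following hold for the grouped utilities of Definition 2.

(i) We construct a schedule of $(\alpha+T)\alpha^{o(1)}$ prompt pairs on which activated-contribution weights return all $\alpha$ averages exactly (Propositions 1 and 2). This gives a non-adaptive algorithm for known groups (Proposition 3).

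(ii) For hidden groups of size $O(n/k)$, we obtain an $(\epsilon,\delta)$-approximation from
$$\Big(n+\frac{n}{k\epsilon^2}\Big)(k/\epsilon)^{o(1)}\ln\frac1\delta$$
exact evaluations (Proposition 5).

(iii) For large $k\le n^{1-\Omega(1)}$ and small $\epsilon\ge n^{-O(1)}$, every adaptive algorithm needs $\Omega(n/\ln k+n/(k\epsilon^2))$ evaluations. Non-adaptive permutation sampling needs $\Omega(n/\epsilon^2)$ (Propositions 6 and 7).

In this range, the best possible saving over permutation sampling is therefore $\min\{k,\epsilon^{-2}\}$, up to a factor $(k/\epsilon)^{o(1)}$. We count evaluations rather than tokens. The constants are large, and we claim no gain at the value $k=5$ used in the experiments of [1].

## II. Preliminaries

The candidates are $[n]=\{1,\dots,n\}$, and $2\le k\le n$. A utility $U$ assigns a real number to each set of at most $k$ candidates. After one evaluation and a subtraction, we may assume $U(\emptyset)=0$. Write $\Delta_i(S)=U(S\cup\{i\})-U(S)$.

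**Definition 1.** *(CSV [1]): Let $\nu_i$ choose $j$ uniformly from $\{0,\dots,k-1\}$ and then a uniform $j$-subset of $[n]\setminus\{i\}$. The CSV of $i$ is $\phi_i=\mathbb E_{S\sim\nu_i}\Delta_i(S)$.*

This sets the free constant of [1] to $c=n/k$, the scale on which MCSV reports its averages. For $k=n$ it is the Shapley value.

**Definition 2.** *(Grouped Utility): Let $\lambda\ge1$. A utility is $\lambda$-grouped if $|\Delta_i(S)|\le1$ always, and $[n]$ has a partition into groups $G$ of size at most $\lambda n/k$ such that $U(S)=\sum_G U(S\cap G)$.*

Within a group, interactions of every order and sign are allowed. A random prompt contains on average at most $\lambda$ members of any one group. We write $G(i)$ for the group of $i$.

### A. Problem Statement

**Problem 1.** ***(CSV Approximation)****: Given $0<\epsilon,\delta\le1/8$, output estimates with $\Pr(|\hat\phi_i-\phi_i|\ge\epsilon)\le\delta$ for every $i$ and every $\lambda$-grouped $U$. An evaluation returns the single number $U(S)$ for a chosen $S$ with $|S|\le k$. The cost is the worst-case number of evaluations.*

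Replacing $\delta$ by $\delta/n$ makes all estimates accurate simultaneously. This solves the top-$k$ selection problem of [1] with tolerance $2\epsilon$.

### B. Basic Solution Steps

**Step 1.** Draw $T$ contexts from $\nu_i$ for each candidate $i$, without evaluating them.

**Step 2.** Shorten each context to the part that interacts with $i$, so that many contexts fit in one prompt.

**Step 3.** Combine the short contexts according to a fixed schedule, and decode the Monte Carlo averages from the total utilities.

## III. CSV Approximation

Section III-A constructs the schedule. Section III-B applies it to known groups, and Section III-C to hidden groups.

### A. Activated Contribution on a Schedule

**Definition 3.** *(Schedule): An $(\alpha,T)$-schedule with integer parameters $p\ge2$ and $q\ge1$ is a table $a:X\times[\alpha]\to\{0,1,\dots,T\}$ with the following property. For every column $b$ and label $t\ge1$, the set $X_{b,t}=\{x:a(x,b)=t\}$ has $q$ rows, and every other column is nonzero on exactly $q/p$ of them.*

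Rows will be prompts, columns will be candidates, and labels will be contexts. The entry $0$ means that the candidate is absent. Following the activated contribution of [1], put
$$f(x,b)=\begin{cases}p-1,&a(x,b)\ne0,\\-1,&a(x,b)=0.\end{cases}$$

**Proposition 1.** *(Exact Cancellation): Let $z_{b,t}$ be arbitrary reals with $z_{b,0}=0$, and let $y_x=\sum_b z_{b,a(x,b)}$. Then for every $b$,*
$$\frac1T\sum_{t=1}^T z_{b,t}=\frac1{(p-1)qT}\sum_{x\in X}f(x,b)\,y_x.\tag{1}$$

*Proof.* The coefficient of $z_{b',t}$ in $\sum_x f(x,b)y_x$ is $\sum_{x\in X_{b',t}}f(x,b)$. For $b'=b$ this is $(p-1)q$. Otherwise it is $(p-1)q/p-(q-q/p)=0$. □

**Proposition 2.** *(Near-Linear Schedules): For all positive integers $\alpha,T_0$ there is an $(\alpha,T)$-schedule with $T\ge T_0$ and*
$$|X|\le(\alpha+T_0)\exp\big(O(\ln^{3/4}(3\alpha))\big).\tag{2}$$
*For each fixed $\eta>0$ there is also one with $|X|\le(\alpha^{1+\eta}+T_0)\ln^{O(1)}(3\alpha)$.*

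*Proof.* Take integers $s\ge1$ and $h\ge s+3$, and a prime $p$ with $h^{s+2}<p\le2h^{s+2}$. Expand each $u\in\{0,\dots,h^s-1\}^h$ in base $h$:
$$u=\sum_{j=0}^{s-1}h^ju^{(j)},\qquad u^{(j)}\in\{0,\dots,h-1\}^h.$$
For any two such vectors $u,v$, the integer $\langle v,u^{(j)}\rangle$ lies in $[0,h^{s+2})$. By pigeonhole, there are integers $\rho_0,\dots,\rho_{s-1}$ and a set $\mathcal U$ of at least
$$\alpha_0=h^{s(h-s-2)}$$
vectors such that $\langle u,u^{(j)}\rangle=\rho_j$ for all $u\in\mathcal U$ and all $j$. All vectors in $\mathcal U$ have squared norm $\sum_jh^j\rho_j$.

For $u\in\mathcal U$, define a linear form and a subspace of $\mathbb F_p^{h+1}$ by
$$g_u(x)=\langle(u,1),x\rangle,\qquad V_u=\operatorname{span}\{(u^{(j)},-\rho_j):0\le j<s\}.$$
Then $g_u$ vanishes on $V_u$. Suppose that $g_v$ vanishes on $V_u$ for some $v\in\mathcal U$. Each integer $\langle v,u^{(j)}\rangle-\rho_j$ is then a multiple of $p$ in $(-p,p)$, so it is zero. Summing with weights $h^j$ gives $\langle v,u\rangle=\|u\|^2=\|v\|^2$, and hence $v=u$. Enlarge $V_u$ within $\ker g_u$ to dimension exactly $s$. It remains true that $g_v$ vanishes on $V_u$ only for $v=u$.

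Use the points of $\mathbb F_p^{h+1}$ as rows and $\mathcal U$ as columns. In column $u$, give distinct positive labels to the $p^{h-s}$ cosets of $V_u$ inside $\ker g_u$, and write $0$ elsewhere. Each coset has $q=p^s$ points. For $v\ne u$, the form $g_v$ is nonconstant on the coset, so it vanishes on exactly $q/p$ of its points. These are the points where column $v$ is nonzero. The table is therefore a schedule.

Stack $\lceil T_0/p^{h-s}\rceil$ copies with disjoint positive labels, and delete surplus columns. For any $\alpha\le\alpha_0$ this gives a schedule with $T\ge T_0$ and
$$|X|\le p^{s+1}(T_0+p^{h-s}).$$

For (2), set $h=s^2$ and take the least $s\ge3$ with $\alpha_0\ge\alpha$. By minimality, both $\ln\alpha$ and $\ln p^{h-s}$ equal $2s^3\ln s+O(s^2\ln s)$. Also $\ln p^{s+1}=O(s^2\ln s)$, and $s^2\ln s=O(\ln^{3/4}(3\alpha))$.

For the second bound, fix $s=\lceil3/\eta\rceil$ and take the least $h\ge s+3$ with $\alpha_0\ge\alpha$. As $\alpha$ grows, $\ln\alpha=(s+o(1))h\ln h$ and $\ln p^{h-s}=(s+2+o(1))h\ln h$. Hence $p^{h-s}=O(\alpha^{1+\eta})$ and $p^{s+1}=\ln^{O(1)}(3\alpha)$. □

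### B. Approximation with Known Groups

**Forming the prompts.** A *block* $B$ is a set of at most $\alpha$ candidates, each identified with its own column. Let $P\subseteq B\times[T]$, and give each pair $(i,t)\in P$ a context $E_{i,t}\not\ni i$. For each row $x$, let $B_x=\{i:(i,a(x,i))\in P\}$ and put
$$S_x^-=\bigcup_{i\in B_x}E_{i,a(x,i)},\qquad S_x^+=\bigcup_{i\in B_x}\big(E_{i,a(x,i)}\cup\{i\}\big).\tag{3}$$
To *decode*, we apply (1) to $y_x=U(S_x^+)-U(S_x^-)$. If $U$ is additive over the pieces of each union in (3), Proposition 1 shows that the output for $i$ is
$$\frac1T\sum_{t:(i,t)\in P}\Delta_i(E_{i,t}).\tag{4}$$

**The algorithm.** Set
$$w=\lceil6\lambda+\log_2(2/\epsilon)\rceil,\qquad T_0=\lceil8\epsilon^{-2}\ln(2/\delta)\rceil,\qquad\alpha=\max\{1,\lfloor k/w\rfloor\},$$
and take a schedule from Proposition 2. List the candidates group by group, and deal them cyclically into $\lceil n/\alpha\rceil$ blocks. Draw independent $S_{i,t}\sim\nu_i$ and set $E_{i,t}=S_{i,t}\cap G(i)$. Decode each block, with $P$ the set of its pairs that satisfy $|E_{i,t}|<w$.

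**Proposition 3.** *(Known Groups): For every $\lambda\ge1$, this non-adaptive algorithm solves Problem 1, given the groups, with*
$$(n+nwT_0/k)\exp\big(O(\ln^{3/4}k)\big)$$
*evaluations. If $T_0\ge k^{1+\eta}$ for a fixed $\eta>0$, then $(nwT_0/k)\ln^{O(1)}(3k)$ evaluations suffice.*

*Proof.* The number of blocks is at least the size of any group. Members of a block thus lie in distinct groups, and (4) applies. Each prompt has at most $k$ elements: either $\alpha=1$ and it has at most one piece, or its size is at most $\alpha w\le k$.

We have $\Delta_i(E_{i,t})=\Delta_i(S_{i,t})$. A pair is omitted with probability at most
$$\binom{|G(i)|}{w}(k/n)^w\le(e\lambda/w)^w\le\epsilon/2.$$
So (4) is an average of $T$ independent variables in $[-1,1]$ whose mean is within $\epsilon/2$ of $\phi_i$. By Hoeffding's inequality, it deviates from that mean by $\epsilon/2$ or more with probability at most $2e^{-T\epsilon^2/8}\le\delta$. The cost is $2\lceil n/\alpha\rceil|X|$, and $1/\alpha\le2w/k$. □

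**Discussion.** Decoding is stable. Each column of our schedule is nonzero on a $1/p$ fraction of the rows, so the absolute weights in (1) sum to $2$. Errors of size $\tau$ in the evaluations change an estimate by at most $4\tau$.

The schedule also gives exact values when the known groups have size at most $\log_2k$. For each $j$, use the at most $k$ subsets of size $j$ of $G(i)\setminus\{i\}$ as the contexts of $i$, with $\alpha=\lfloor k/\log_2k\rfloor$ and $T_0=k$. Each $\phi_i$ is a known linear combination of the resulting outputs (4), and the total cost is $nk^{o(1)}$. For $k=n$, this computes all Shapley values from $n^{1+o(1)}$ evaluations, although the game can have $n^{2-o(1)}$ free parameters.

### C. Approximation with Hidden Groups

We do not try to recover the groups, since an interaction may show only on rare sets. We maintain a partition into *clusters*, initially singletons, and merge two clusters only on evidence that they lie in one group. Let $C(i)$ be the current cluster of $i$.

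Fix $\lambda$ and put
$$L=\ln(k/\epsilon),\quad\alpha=\lfloor ke^{-\sqrt L}\rfloor,\quad d=\lceil3\sqrt L\rceil,\quad d'=\lceil20L/\ln L\rceil,\quad w=d+d'.$$
Assume for now that $L$ exceeds a large constant depending on $\lambda$ and that $k\ge2e^{\sqrt L}$. Then $w\le e^{\sqrt L}$, so $\alpha w\le k$ and $w\le k/2$. Take the schedule (2) with $T_0=\lceil8/\epsilon^2\rceil$. It satisfies $T\le|X|\le e^{3L}$.

**Detecting interactions.** Write the Möbius expansion $U(S)=\sum_{W\subseteq S}\mu(W)$. By Definition 2, $\mu(W)\ne0$ only if $W$ lies in one group.

**Definition 4.** *A set $S$ is thin if $|S\cap G|\le w$ for every group $G$. It is clean if every $W\subseteq S$ with $|W|\le k$ and $\mu(W)\ne0$ lies in one cluster.*

Subsets of a clean set are clean, and merging clusters preserves cleanness.

---
**Algorithm 1** Refine$(S)$, for $|S|\le2k$

1. Choose a uniform subset $S'\subseteq S$ of size $\min\{k,|S|\}$. Color each cluster red or blue by a fair coin. Choose a uniform subset $A\subseteq S'$.
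2. Compute $I=U(A)-U(A_{\rm red})-U(A_{\rm blue})$.
3. If $I\ne0$, find a red and a blue element of the same group by the binary search below, and merge their clusters.
4. Repeat Lines 1–3 until $I=0$ in $\lceil12L\,8^w\rceil$ consecutive trials.

---

For Line 3, order the red and the blue elements of $A$. Let $F(j,l)$ be the utility of the first $j$ red and first $l$ blue elements. Give the rectangle $[j,j']\times[l,l']$ the value
$$F(j',l')-F(j,l')-F(j',l)+F(j,l).$$
This value is additive when a rectangle is split, and the whole rectangle has value $I$. Repeated halving finds a unit square of nonzero value in $O(\ln k)$ evaluations. Its value is a second difference of $U$ in one red and one blue element. Such a difference vanishes for elements of different groups. Hence every cluster always lies within a group.

**Proposition 4.** *(Refinement): If $S$ is thin, then $S$ is clean after Refine$(S)$, except with probability at most $2e^{-5L}$.*

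*Proof.* Suppose that $S$ is not clean, with witness $W$. Since $S$ is thin, $|W|\le w$. The set $S'$ contains $W$ with probability at least $((k-w)/(2k))^w\ge4^{-w}$. Independently, $W$ receives both colors with probability at least $1/2$.

Condition on both events. Then $I$ is the sum of $\mu(W')$ over the two-colored sets $W'\subseteq A$. This is a nonzero multilinear polynomial of degree at most $w$ in the indicator vector of $A$. It is nonzero with probability at least $2^{-w}$, because fixing the variables outside a monomial of maximum degree leaves a nonzero polynomial in at most $w$ variables.

Each trial thus causes a merge with probability at least $8^{-w}/2$. The algorithm stops at a given unclean state with probability at most $e^{-6L}$, and it passes through at most $2k\le2e^L$ states. □

**The HCSV algorithm.** Algorithm 2 uses the same random sequences for all candidates. One call of Refine then checks a context for a whole block. Clusters are kept from block to block, so there are fewer than $n$ merges in total.

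---
**Algorithm 2** CSV with Hidden Groups (HCSV)

1. For each $t\in[T]$, draw a uniform sequence $R_t$ of $k$ distinct candidates and a uniform $j_t\in\{0,\dots,k-1\}$. Let $S_{i,t}$ be the first $j_t$ entries of $R_t$ other than $i$.
2. Shuffle the candidates and cut them into $\lceil n/\alpha\rceil$ blocks of size at most $\alpha$. Assign columns by position. Run Lines 3–7 on each block $B$ in turn.
3. Call Refine$(R_t\cup B)$ for every $t$. Then perform $2d$ rounds of Lines 4–7.
4. From each cluster containing unfinished members of $B$, choose one such member as its representative. Let $P$ consist of all pairs $(i,t)$ with $i$ a representative, and set $E_{i,t}=S_{i,t}\cap C(i)$.
5. Form the prompts (3). If one has more than $k$ elements, abandon the block. Otherwise call Refine$(S_x^+)$ for every $x$.
6. Delete from $P$ the pairs of every representative whose cluster changed in Line 5.
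7. Form (3) for the remaining pairs and decode. Record the outputs of the remaining representatives and mark them finished.
8. Output the recorded values, and $0$ for unfinished candidates.

---

**Proposition 5.** *(Hidden Groups): For every fixed $\lambda$, Problem 1 can be solved without knowledge of the groups using*
$$\Big(n+\frac n{k\epsilon^2}\Big)\exp\big(O(L/\ln L)\big)\ln\frac1\delta$$
*exact evaluations, where $L=\ln(k/\epsilon)$.*

*Proof.* If $L$ is bounded or $k<2e^{\sqrt L}$, direct sampling of marginal contributions costs $O(n\epsilon^{-2}\ln(1/\delta))$, which is within the bound. Otherwise we use HCSV. Fix a candidate $i_0$, and let $B$ be its block.

*Thinness.* Call $B$ good if the following hold for every group $G$:

- (a) $|B\cap G|\le d$.
- (b) $|R_t\cap G|\le d'$ for every $t$.
- (c) For every row $x$, at most $d'$ elements of $G$ lie in $\bigcup\{R_{a(x,i)}:i\in B\cap G,\ a(x,i)\ne0\}$.

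Put $\ell_G=k|G|/n$, so that $\ell_G\le\lambda$ and $\sum_G\ell_G=k\le e^L$. If (a) fails, some group has $d$ members in $B\setminus\{i_0\}$. This has probability at most
$$\sum_G(|G|\alpha/n)^d\le k(\lambda e^{-\sqrt L})^d\le e^{-L}.$$
Now condition on the shuffle and on (a). Each set in (b) or (c) is a union of at most $d$ specified independent sequences. Such a union contains $d'$ given elements with probability at most $(dk/n)^{d'}$. For one $t$ or one $x$, the failure probability is therefore at most
$$\sum_G\frac{(d\ell_G)^{d'}}{d'!}\le k\Big(\frac{e\lambda d}{d'}\Big)^{d'}\le e^LL^{-d'/4}\le e^{-4L}.$$
Hence $B$ is good with probability at least $1-3e^{-L}$.

Suppose that $B$ is good. Since $C(i)\subseteq G(i)$ at all times, every set passed to Refine for $B$ is thin. Each prompt has at most $\alpha(d'+1)\le k$ elements, so the block is not abandoned. There are at most $3de^{3L}$ calls for $B$, each using fresh randomness. By Proposition 4, they all leave their sets clean except with probability at most $6de^{-2L}$. Assume that they do.

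*Correctness.* After Line 3, each $R_t\cup B$ stays clean. For $i\in B$, at all later times,
$$\Delta_i(S_{i,t})=\sum_{W\subseteq S_{i,t}}\mu(W\cup\{i\})=\Delta_i(S_{i,t}\cap C(i)).$$
The prompts of Line 7 are subsets of the sets cleaned in Line 5. By Line 6, their pieces lie in distinct current clusters. So $U$ is additive over these pieces. By (4), every finished $i\in B$ receives exactly $\frac1T\sum_t\Delta_i(S_{i,t})$.

*Termination.* For a group $G$, add the number of unfinished members of $B\cap G$ to the number of clusters containing them. This sum is at most $2d$ and never increases. In each round, a representative from $G$ either finishes or has its cluster merged. Line 5 merges only clusters that contain representatives, and only within a group. The sum therefore drops in every round until it is zero, and all of $B$ finishes.

By Hoeffding's inequality, $\frac1T\sum_t\Delta_{i_0}(S_{i_0,t})$ has error at least $\epsilon$ with probability at most $2e^{-4}$. For large $L$, the total failure probability for $i_0$ is below $1/4$. The coordinatewise median of $O(\ln(1/\delta))$ independent runs reduces it to $\delta$.

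*Cost.* Every run, successful or not, makes at most $3d|X|\lceil n/\alpha\rceil$ calls of Refine and fewer than $n$ merges. Each call and each merge accounts for $O(L8^w)$ evaluations, and decoding costs less. The bound follows from (2), from $1/\alpha\le2e^{\sqrt L}/k$, and from $w=O(L/\ln L)$. □

## IV. Lower Bounds

Fix $\beta\in(0,1)$. Throughout this section,
$$k_0\le k\le n^{1-\beta},\qquad n^{-1/\beta}\le\epsilon\le\epsilon_0,\tag{5}$$
where $k_0$ is large and $\epsilon_0$ is small in terms of $\beta$. Implied constants depend only on $\beta$. The bounds hold for $\lambda=1$ and $\delta=1/8$, even when the groups are known.

### A. Hard Instances

Form $k$ groups of size $K=\lfloor n/k\rfloor$. They cover $n'\ge n/2$ candidates, and the other candidates are singletons with no effect on $U$. Fix an integer $r$ with $\beta(r-1)\ge4+4/\beta$. For large $k_0$ we have $k,K>2r$ and
$$M:=\binom{K-1}{r-1}\ge4n^3\epsilon^{-4}.$$
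A *cell* is an $r$-subset of one of the $k$ groups. Give the cells independent values $z_A\in[0,1]$, put $z_A=0$ for all other sets, and let $U(S)=\sum_Gz_{S\cap G}$. This utility is 1-grouped.

For a covered candidate $i$ and $S\sim\nu_i$, let $\kappa$ and $\kappa'$ be the probabilities that $|S\cap G(i)|$ equals $r-1$ and $r$. Then
$$\phi_i=\kappa\operatorname*{avg}_{A\ni i}z_A-\kappa'\operatorname*{avg}_{A\subseteq G(i)\setminus\{i\}}z_A,$$
where both averages are over cells. Each has at least $M$ terms, so $\operatorname{Var}\phi_i\le1/(4M)$.

To bound $\kappa$, note that $|S|\ge k/2$ with probability at least $1/3$. Draw the elements of such an $S$ in order. There are at least $(k/(2r))^{r-1}$ choices of $r-1$ positions. Each chosen position falls in $G(i)$ with conditional probability at least $(K-r)/n\ge1/(4k)$. Each other position avoids $G(i)$ with conditional probability at least $1-2/k$. Since $(1-2/k)^k\ge1/16$, we obtain $\kappa\ge(8r)^{1-r}/48$.

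Put $\gamma=4\epsilon/\kappa$, which is at most $1/4$ for small $\epsilon_0$. Under $\mathbb P_0$, all cells will have the same distribution. Under $\mathbb P_i$, the mean of each cell containing $i$ is raised by $\gamma$, which raises $\mathbb E\phi_i$ by $4\epsilon$. Under either law, Chebyshev's inequality gives $|\phi_i-\mathbb E\phi_i|<\epsilon$ with probability at least $7/8$. A correct algorithm thus has $|\hat\phi_i-\mathbb E\phi_i|<2\epsilon$ with probability at least $3/4$. Consequently its transcripts, including its random seed, satisfy
$$\mathrm{TV}(\text{transcript under }\mathbb P_0,\ \text{transcript under }\mathbb P_i)\ge1/2.\tag{6}$$

### B. Adaptive Algorithms

**Proposition 6.** *(Limit of Sample Sharing): Under (5), every algorithm for Problem 1 needs $\Omega(n/\ln k+n/(k\epsilon^2))$ evaluations.*

*Proof.* Let $N$ be the cost. Take Bernoulli cells with means $1/2$ and $1/2+\gamma$. Strengthen each evaluation so that it reveals every $z_{S\cap G}$ separately. If $N_i$ distinct revealed cells contain $i$, then $\sum_iN_i\le kN$. By the chain rule, the Kullback–Leibler divergence between the transcripts in (6) is at most $4\gamma^2\mathbb E_0N_i$. By Pinsker's inequality, it is at least $1/2$. Summing over $i$ gives $N\ge n'/(8k\gamma^2)$.

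For the other term, we use the counting argument from coin weighing. Let $U(S)=|S\cap W|$ for a uniform $W\subseteq[n]$, so that $\phi_i$ indicates whether $i\in W$. The algorithm recovers each of these bits with probability at least $7/8$. Each answer has at most $k+1$ values, so Fano's inequality gives $N\ln(k+1)=\Omega(n)$. □

For fixed $k$ and fixed accuracy relative to the range of the values, Propositions 2 and 5 of [1] state costs that grow as $\log n$ and $\sqrt n$. Proposition 6 shows that these rates cannot hold in general.

### C. Random Prompts

A *permutation sampler* of cost $N$ draws $N$ independent uniform permutations. Before seeing any answer, it chooses a total of at most $N$ of their prefixes to evaluate. It may then process the answers in any way. This covers MCSV. It also covers ACSV with any fixed allocation of sizes, since a uniform subset is a prefix of a fresh permutation.

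**Proposition 7.** *(No Saving from Random Prompts): Under (5), every permutation sampler for Problem 1 needs $\Omega(n/\epsilon^2)$ evaluations.*

*Proof.* We may assume $N\le n/\epsilon^2$. Under $\mathbb P_0$, give each cell the density $\psi^2$, where $\psi(y)=2\sin(2\pi y)$ on $[0,1/2]$ and $\psi=0$ elsewhere. Under $\mathbb P_i$, add $\gamma v_i$ to the vector $z$ of cell values, where $v_i$ indicates the cells containing $i$.

Let $\Psi(z)=\prod_A\psi(z_A)$. We have $\int\psi\psi'=0$ and $\|\psi'\|_2=2\pi$. Thus for every vector $v$, starting with Cauchy–Schwarz,
$$\mathrm{TV}(z,z+v)\le\|\Psi-\Psi(\cdot-v)\|_2\le\|\partial_v\Psi\|_2=2\pi\|v\|_2.\tag{7}$$

Each permutation determines one cell in each group, namely its first $r$ members of that group. No other cell affects its prefixes. The probability that some two permutations determine a common cell is at most $kN^2/M\le1/4$. Condition on permutations for which this does not happen, and on the chosen prefixes.

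The answers are $Hz$ for a matrix $H$ with at most $N$ rows. Its row space is the orthogonal sum of the spaces $V_\sigma$ spanned by the rows of each permutation $\sigma$. Let $\Pi$ and $\Pi_\sigma$ be the orthogonal projections onto the row space and onto $V_\sigma$, and let $e_A$ be the unit vector of cell $A$. A candidate lies in at most one cell of $\sigma$, and each cell has $r$ members. Hence
$$\sum_i\|\Pi v_i\|^2=r\sum_\sigma\sum_A\|\Pi_\sigma e_A\|^2=r\sum_\sigma\dim V_\sigma\le rN.$$
Since $H(z+\gamma v_i)=H(z+\gamma\Pi v_i)$, inequality (7) bounds the conditional distance between the transcripts by $2\pi\gamma\|\Pi v_i\|$. Averaging (6) over the $n'$ covered candidates gives
$$\tfrac12\le\tfrac14+2\pi\gamma\sqrt{rN/n'}.$$
Thus $N\ge n'/(64\pi^2r\gamma^2)$. □

## V. Related Work

Our results draw on three lines of work.

**Shapley estimation.** Permutation sampling is analyzed in [2], and its Hoeffding bound for bounded marginal contributions is in [3]. Estimators that reuse every evaluation include [4], [5], [6] and the activated contribution [1], whose weights we adopt. Their guarantees depend on the magnitude or variance of the utility, which for grouped utilities can grow with $k$. Proposition 7 applies to any estimator built on independent uniform coalitions of non-adaptively chosen sizes, including regression estimators.

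Yang et al. [7] exploit locality when the support of each test point is known and its local game can be evaluated separately. We observe only the sum and do not know the supports. Uribarri and Matakos [8] relate exact computation under bounded interaction order to Rao's bound for orthogonal arrays. An orthogonal array of strength two on $\alpha$ columns and $T$ labels needs $\Omega(\alpha T)$ rows [9]. Definition 3 avoids this bound by balancing the labels of one column only against the presence of another.

**Locally decodable codes.** A schedule defines the real linear code $\xi\mapsto(\sum_b\xi_bf(x,b))_{x\in X}$. The symbol $\xi_b$ can be read from any one of the disjoint sets $X_{b,t}$, which is the structure underlying local decoding [10]. Proposition 2 builds on matching vector codes [11], [12], [13] and on Behrend's use of lattice points on a sphere [14].

Matching vector codes decode along one direction per symbol, which is the case $s=1$. Matching families in $\mathbb Z_p^h$ have size at most $p^{h/2+O(1)}$ [15], so that case gives roughly quadratic length at best. Our added step is to split the direction into its digit vectors and decode along their span. Sun and Jafar [16] earlier connected interference cancellation with the related problem of private information retrieval.

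**Learning additive structure.** Mixed differences are a standard test for additive decompositions, and locating interactions by halving appears in [17]. Bogdanov and Wang [18] study the learning and testing of variable partitions. Algorithm 1 uses these ideas, but certifies only the sets that the schedule needs. The projection step in Proposition 7 follows the data-processing argument of Zamir [19].

## VI. Conclusion

For utilities with bounded marginal contributions that split over hidden groups of size $O(n/k)$, and in the range (5), CSV approximation at constant confidence costs $n+n/(k\epsilon^2)$ evaluations up to a factor $(k/\epsilon)^{o(1)}$. Permutation samplers need order $n/\epsilon^2$. Activated-contribution weights can therefore deliver nearly the full saving of $\min\{k,\epsilon^{-2}\}$, provided the prompts are designed jointly. It remains open to determine the lower-order factor, and to handle hidden groups when they are larger or the evaluations are noisy.
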